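\documentclass[aps,amssymb,amsmath,amsfonts,pra]{revtex4}

\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\scalar}[2]{\langle #1 | #2 \rangle}

\begin{document}

\title{An elementary proof of asymptotic entropic uncertainty relations for Haar random bases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the entropic uncertainty relations of Adamczak,
Lata{\l}a, Pucha{\l}a and \.Zyczkowski for $L\ge 2$ independent Haar distributed
bases of $\C^N$. With probability tending to one as $N\to\infty$, uniformly in
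$L$, the average Shannon entropy of the $L$ measurements is at least
$\frac{L-1}{L}\ln N-4.1$ in every pure state. For $L=2$ the same computation
bounds the sum of the two entropies from below by $\ln N-3.41$, which implies
their bound $\ln N-3.49$.

The proof uses no nets and no concentration of measure. Its probabilistic input
is the formula for the moments of a random unit vector, together with Markov's
inequality.
\end{abstract}

\maketitle

\section{Introduction}

An uncertainty relation limits how well the outcomes of incompatible
measurements can be predicted. The early relations \cite{He27,Ro29} express this
limit through variances, and the later ones \cite{BBM75} through entropies. For
two orthogonal measurements in dimension $N$, Deutsch \cite{De83} and Maassen and
Uffink \cite{MU88} bounded the sum of the entropies in terms of the largest
overlap of the two bases. The surveys \cite{WW10,CBTW17} describe later
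developments and applications.

For a larger number $L$ of measurements, small overlaps do not force the average
entropy above $\frac12\ln N$ \cite{BW07}, and so one turns to random bases.
Hayden et al.~\cite{HLSW04} showed that about $\ln^4N$ random bases keep the
average entropy within a constant of $\ln N$. Wehner and Winter \cite{WW10} asked
whether, for fixed $L$ and large $N$, suitable bases reach the obvious limit
$\frac{L-1}{L}\ln N$ to leading order. Fawzi, Hayden and Sen \cite{FHS13}
obtained a leading coefficient which tends to one as $L$ grows.

The question was answered by Adamczak, Lata{\l}a, Pucha{\l}a and \.Zyczkowski
\cite{ALPZ16}. They proved that in high dimension independent Haar distributed
bases reach this limit up to a universal additive constant, with high probability
and uniformly in $L$. Their proof combines the majorization relations of
\cite{RPZ14} with bounds on norms of submatrices. These bounds come from nets and
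from the logarithmic Sobolev inequality on the unitary group \cite{MM13}. A
second argument of the same type, completed by a numerical optimization and a
numerical integration, gives an explicit constant for two measurements.

Adamczak \cite{Ad16} later obtained metric and fidelity relations for random
unitaries by generic chaining. Recently Adamczak, Bednorz, Bednorz and Godlewski
\cite{ABBG26} found, for each fixed $L$, the sharp additive constant in the
entropic relation and also the next term of the expansion. Their argument adds a
detailed study of the minimizing state to nets and concentration, and their
expansion is not stated uniformly in $L$.

Our aim is a simple proof of the relations of \cite{ALPZ16} in their full
strength. A single computation gives both the uniformity in $L$ and the constant
for two measurements; see Theorem~\ref{th:main} and Corollary~\ref{cor:ALPZ}. We
compare the maximum of a quadratic form with the average of its $m$-th power over
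the sphere. For the forms which arise here, the expectation of this average can
be computed exactly, and it almost cancels the loss in the comparison. Markov's
inequality then bounds the norms of submatrices, and one elementary integral
converts this bound into a bound on entropies.

Several of these ideas have known sources. The control of entropies through norms
of submatrices is due to Rudnicki, Pucha{\l}a and \.Zyczkowski \cite{RPZ14}, and
its use for random bases, with a union bound over sets of columns, to
\cite{ALPZ16}. Maxima of polynomials on the sphere were estimated through their
moments by Barvinok \cite{Ba02}. Harrow \cite[Section 3]{Ha13} used such moments
in place of nets to study entanglement in random subspaces. Truncation of a
probability vector at a variable level is a classical device of majorization
theory \cite{MOA11}. The contribution of the present note is the moment bound of
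Lemma~\ref{lem:moment} and the short route from it to the entropies. None of the
results just cited is used in the proofs.

In Section~\ref{sec:setting} we fix the notation and recall the theorem of
\cite{ALPZ16}. Section~\ref{sec:norms} states two estimates for norms of
submatrices. The uncertainty relation is derived in Section~\ref{sec:main}, and
its consequences for two and for several measurements in
Section~\ref{sec:consequences}. Section~\ref{sec:remarks} contains some remarks,
and the two estimates are proved in the Appendix.

\section{Entropic uncertainty relations}\label{sec:setting}

Let $U_1,\ldots,U_L$ be $N\times N$ unitary matrices, whose columns form the $L$
measurement bases. Throughout the paper we write
\[
n=LN
\]
and list the columns of all these matrices as $\ket{u_1},\ldots,\ket{u_n}$. For a
pure state, that is, a unit vector $\ket\psi\in\C^N$, put
\[
x_j(\psi)=|\scalar{u_j}{\psi}|^2,\qquad j=1,\ldots,n.
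\]
The $N$ numbers $x_j(\psi)$ which come from $U_i$ form the distribution
$p^{(\psi,i)}$ of the $i$-th measurement. If $H$ denotes the Shannon entropy and
$0\ln0=0$, then
\begin{equation}\label{eq:sums}
\sum_{j=1}^n x_j(\psi)=L,\qquad
\sum_{i=1}^L H(p^{(\psi,i)})=-\sum_{j=1}^n x_j(\psi)\ln x_j(\psi).
\end{equation}
When the bases are the standard one and the columns of a unitary matrix $U$, we
call the two distributions $p^\psi$ and $q^\psi$.

For a nonempty set $I\subset\{1,\ldots,n\}$ let $U_I$ be the matrix with columns
$\ket{u_j}$, $j\in I$. Its squared operator norm is the largest eigenvalue of
$U_IU_I^\dag=\sum_{j\in I}\ket{u_j}\bra{u_j}$, so that
\begin{equation}\label{eq:norm}
\|U_I\|^2=\max_\psi\sum_{j\in I}x_j(\psi).
\end{equation}
This observation underlies the relations of \cite{RPZ14}. Note that
$\|U_I\|^2\le L$ for every $I$, and that $\|U_I\|^2=1$ if $|I|=1$.

Below, random unitary matrices are always Haar distributed, and minima over
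$\psi$ run over all pure states. We are going to reprove the following result.

\begin{theorem}[{\cite[Theorems 13 and 16]{ALPZ16}}]\label{th:ALPZ}
(a) For an $N\times N$ random unitary matrix $U$,
\[
\p\Big(\min_\psi\big(H(p^\psi)+H(q^\psi)\big)\ge\ln N-3.49\Big)\to1
\quad\text{as }N\to\infty.
\]
(b) For some universal constant $C$, independent $N\times N$ random unitary
matrices $U_1,\ldots,U_L$ satisfy
\[
\p\Big(\min_\psi\frac1L\sum_{i=1}^LH(p^{(\psi,i)})\ge\frac{L-1}{L}\ln N-C\Big)\to1
\quad\text{as }N\to\infty,
\]
uniformly in $L\ge2$.
\end{theorem}

\section{Norms of submatrices of random unitaries}\label{sec:norms}

In this section $U_1,\ldots,U_L$ are independent $N\times N$ random unitary
matrices and $N,L\ge2$. The first estimate concerns a fixed set of columns. It
involves the function
\begin{equation}\label{eq:f}
f(s)=\frac{N-1+s}{N-1+s/L}=L-\frac{(L-1)(N-1)}{N-1+s/L},\qquad s\ge0,
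\end{equation}
which is positive, increasing and concave.

\begin{lemma}\label{lem:moment}
If $I\subset\{1,\ldots,n\}$ has $k+1$ elements, $k\ge0$, then for every integer
$m\ge1$,
\begin{equation}\label{eq:moment}
\E\|U_I\|^{2m}\le\binom{m+k}{k}\,f\Big(\frac{m+1}{2}\Big)^m .
\end{equation}
\end{lemma}

Markov's inequality and a union bound turn this into an estimate for all sets of
columns at once.

\begin{proposition}\label{prop:uniform}
Let $N\ge100$. With probability at least $1-n^2\exp(-n^{1/3}/150)$,
\begin{equation}\label{eq:uniform}
\|U_I\|^2\le1+(L-1)\Big(\frac{20k}{n}\Big)^{1/3}
\qquad\text{for all }0\le k<n\text{ and all }I\text{ with }|I|=k+1.
\end{equation}
\end{proposition}

For small $k/n$ this is weaker than Lemma 17 of \cite{ALPZ16}, where the error
term is a square root with a logarithmic factor. A cube root is enough for the
entropy, and it keeps the remaining calculation in closed form. Both statements
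are proved in Appendix~\ref{app:proofs}.

\section{The asymptotic uncertainty relation}\label{sec:main}

We now state our main result, which treats every number of measurements in the
same way.

\begin{theorem}\label{th:main}
Let $N\ge100$, $L\ge2$ and $n=LN$, and let $U_1,\ldots,U_L$ be independent Haar
distributed $N\times N$ unitary matrices. With probability at least
$1-n^2\exp(-n^{1/3}/150)$,
\begin{equation}\label{eq:main}
\min_\psi\sum_{i=1}^LH(p^{(\psi,i)})\ge(L-1)(\ln N-c_L),
\qquad\text{where }c_L=3+\ln\frac{3(L-1)}{L}.
\end{equation}
\end{theorem}

Let us first describe the idea. Cut each of the numbers $x_j(\psi)$ down to a
level $t$. If $t$ is much larger than $1/N$, few numbers are affected, and by
\eqref{eq:uniform} the loss is at most about one of the $L$ units of mass. The sum
of entropies is, up to the additive term $-L$, the integral of the remaining mass
against $dt/t$. This accounts for the term $(L-1)\ln N$, and no majorizing vector
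has to be constructed.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:uniform} it suffices to deduce \eqref{eq:main} from
\eqref{eq:uniform}. Fix a state $\ket\psi$, write $x_j=x_j(\psi)$ and put
$\tau=3(L-1)/n<1$. We claim that
\begin{equation}\label{eq:truncated}
\sum_{j=1}^n\min(x_j,t)\ge t+(L-1)\big(1-\sqrt{\tau/t}\,\big)
\qquad\text{for }0<t\le1.
\end{equation}
Let $I=\{j\colon x_j>t\}$. If $I$ is empty, the left-hand side equals $L$ and the
claim holds. If $|I|=k+1$ with $k\ge0$, then \eqref{eq:norm} and
\eqref{eq:uniform} give
\[
\sum_{j=1}^n\min(x_j,t)=L-\sum_{j\in I}x_j+(k+1)t
\ge t+(L-1)\bigg(1+\frac{kt}{L-1}-\Big(\frac{20k}{n}\Big)^{1/3}\bigg).
\]
The claim follows, because by the inequality of arithmetic and geometric means
\[
\frac{kt}{L-1}+\frac12\sqrt{\frac\tau t}+\frac12\sqrt{\frac\tau t}
\ge3\Big(\frac{k\tau}{4(L-1)}\Big)^{1/3}
=\Big(\frac{81k}{4n}\Big)^{1/3}\ge\Big(\frac{20k}{n}\Big)^{1/3}.
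\]

For $0\le x\le1$ we have
\[
-x\ln x=\int_0^1\Big(\frac{\min(x,t)}{t}-x\Big)dt,
\]
and the integrand is nonnegative. Restrict the integral to $[\tau,1]$ and sum
over $x=x_1,\ldots,x_n$. By \eqref{eq:sums} and \eqref{eq:truncated},
\[
\sum_{i=1}^LH(p^{(\psi,i)})
\ge(L-1)\int_\tau^1\Big(\frac1t-\frac{\sqrt\tau}{t^{3/2}}-1\Big)dt
\ge(L-1)\Big(\ln\frac1\tau-2-1\Big)=(L-1)(\ln N-c_L).\qedhere
\]
\end{proof}

\section{Two measurements and several measurements}\label{sec:consequences}

Both relations of \cite{ALPZ16} can be read off from Theorem~\ref{th:main}.

\begin{corollary}\label{cor:ALPZ}
Part (a) of Theorem~\ref{th:ALPZ} holds with $3.41$ in place of $3.49$, and part
(b) holds with $C=4.1$.
\end{corollary}

\begin{proof}
Since $n\ge2N$, the quantity $n^2\exp(-n^{1/3}/150)$ tends to zero as
$N\to\infty$, uniformly in $L\ge2$.

For (a) take $L=2$. Applying $U_1^\dag$ to both bases does not change the minimum
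over $\psi$. It turns them into the standard basis and the columns of
$U=U_1^\dag U_2$, which is Haar distributed. Finally, $c_2=3+\ln\frac32<3.41$.

For (b) divide \eqref{eq:main} by $L$ and use $0<c_L<3+\ln3<4.1$.
\end{proof}

As in \cite{ALPZ16}, the answer to the question of Wehner and Winter follows.

\begin{corollary}
For every fixed $L\ge2$,
\[
\lim_{N\to\infty}\frac1{\ln N}\,\max_{U_1,\ldots,U_L}\,\min_\psi\,
\frac1L\sum_{i=1}^LH(p^{(\psi,i)})=1-\frac1L,
\]
where the maximum runs over all $L$-tuples of $N\times N$ unitary matrices.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:ALPZ} gives the lower bound. For the upper bound let
$\ket\psi$ be a column of $U_1$. The first entropy is then zero, and each of the
others is at most $\ln N$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

We have derived the uncertainty relations of \cite{ALPZ16} for two and for
several Haar random bases from one moment estimate. The Haar measure entered at a
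single point: for a fixed state $\ket\psi$, the vectors $U_i^\dag\ket\psi$ are
independent and uniformly distributed on the sphere. The sharp asymptotics for
norms of submatrices found in \cite{ALPZ16} are not needed for this purpose, and
we have not reproved them.

Our constants were chosen to be easy to check, and the probability bound in
Theorem~\ref{th:main} is informative only for very large $n$. For fixed $L$, the
asymptotically optimal replacement for $c_L$ is $1-\gamma\simeq0.42$, where
$\gamma$ is Euler's constant \cite{ABBG26}. The present argument does not reach
this value. It would be interesting to know whether a comparably short argument
does, and whether it can do so uniformly in $L$.

\appendix

\section{Proofs of the norm estimates}\label{app:proofs}

\subsection{Moments of a random state}

Write $(N)_m=N(N+1)\cdots(N+m-1)$, with $(N)_0=1$. Let
$\ket\theta=(\theta_1,\ldots,\theta_N)$ be uniformly distributed on the unit
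sphere of $\C^N$. We use the classical formula
\begin{equation}\label{eq:dirichlet}
\E\prod_{j=1}^N|\theta_j|^{2a_j}=\frac{a_1!\cdots a_N!}{(N)_m},
\qquad m=a_1+\cdots+a_N,
\end{equation}
valid for nonnegative integers $a_j$. To see it, write a standard complex Gaussian
vector as $g=\|g\|\theta$, where $\|g\|$ and $\theta$ are independent. The
$|g_j|^2$ are independent exponential variables of mean one, so
$\E\prod_j|g_j|^{2a_j}=\prod_ja_j!$. Their sum has the Gamma distribution with
shape $N$, so $\E\|g\|^{2m}=(N)_m$. Dividing gives \eqref{eq:dirichlet}.

\subsection{Proof of Lemma~\ref{lem:moment}}

Let $\ket\theta$ be as above and independent of $U_1,\ldots,U_L$. If $\ket\phi$ is
a unit eigenvector of the positive semidefinite matrix $U_IU_I^\dag$ for its
largest eigenvalue, then
\[
\sum_{j\in I}x_j(\theta)=\bra\theta U_IU_I^\dag\ket\theta
\ge\|U_I\|^2\,|\scalar\phi\theta|^2 .
\]
By unitary invariance and \eqref{eq:dirichlet}, the average of
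$|\scalar\phi\theta|^{2m}$ over $\theta$ equals $m!/(N)_m$. Hence, for every value
of the matrices,
\begin{equation}\label{eq:average}
\|U_I\|^{2m}\le\frac{(N)_m}{m!}\,\E_\theta\Big(\sum_{j\in I}x_j(\theta)\Big)^m
=(N)_m\sum_a\E_\theta\prod_{j\in I}\frac{x_j(\theta)^{a_j}}{a_j!}.
\end{equation}
The last sum runs over the $\binom{m+k}{k}$ families $a=(a_j)_{j\in I}$ of
nonnegative integers with sum $m$.

Now take expectations, integrating first over the matrices. For fixed $\theta$ the
$x_j(\theta)$ are the squared moduli of the coordinates of the independent uniform
unit vectors $U_1^\dag\ket\theta,\ldots,U_L^\dag\ket\theta$. Let $m_i=m_i(a)$ be
the sum of those $a_j$ for which the index $j$ belongs to the $i$-th basis.
Formula \eqref{eq:dirichlet} cancels all the factorials in \eqref{eq:average} and
leaves
\begin{equation}\label{eq:ratio}
\E\|U_I\|^{2m}\le\sum_a\frac{(N)_m}{(N)_{m_1}\cdots(N)_{m_L}} .
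\end{equation}
Each denominator is a product of $m$ integers, all at least $N$, in which no
integer occurs more than $L$ times. The $r$-th smallest of them is therefore at
least $N-1+r/L$, while the $r$-th factor of the numerator is $N-1+r$. Thus each
term of \eqref{eq:ratio} is at most
\[
\prod_{r=1}^mf(r)\le\Big(\frac1m\sum_{r=1}^mf(r)\Big)^m
\le f\Big(\frac{m+1}{2}\Big)^m,
\]
by the inequality of arithmetic and geometric means and the concavity of $f$. This
proves \eqref{eq:moment}.\qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

By the remark after \eqref{eq:norm}, the bound \eqref{eq:uniform} always holds
for $k=0$ and for $k\ge n/20$. Fix $1\le k<n/20$ and put
\[
v=(20k/n)^{1/3}\in(0,1),\qquad m=\lfloor L(N-1)v\rfloor-1 .
\]
Since $N\ge100$, we have $0.99\,nv-2\le m\le n$. In particular $m\ge1$, because
$nv\ge nv^3\ge20$. As $f$ is increasing and $L/2\le L-1$,
\[
f\Big(\frac{m+1}{2}\Big)\le f\Big(\frac{L(N-1)v}{2}\Big)
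=\frac{1+Lv/2}{1+v/2}\le\frac{1+(L-1)v}{1+v/2}.
\]
Lemma~\ref{lem:moment}, Markov's inequality and the union bound now give
\begin{equation}\label{eq:union}
\p\Big(\max_{|I|=k+1}\|U_I\|^2>1+(L-1)v\Big)
\le\binom{n}{k+1}\binom{n+k}{k}\Big(1+\frac v2\Big)^{-m}.
\end{equation}

Since $k!\ge(k/e)^k$, the binomial coefficients satisfy
\[
\binom{n}{k+1}\binom{n+k}{k}=\frac{n}{k+1}\prod_{r=1}^k\frac{n^2-r^2}{r^2}
\le\frac n2\Big(\frac{en}{k}\Big)^{2k}\le\frac n2\,e^{0.4\,nv^2}.
\]
The last step uses $\ln20<3$ and $\ln(1/v)\le1/v-1$, which give
\[
2k\ln\frac{en}{k}=\frac{nv^3}{10}\Big(1+\ln20+3\ln\frac1v\Big)
\le\frac{nv^2}{10}(v+3)\le0.4\,nv^2 .
\]
Next, $\ln(1+v/2)\ge v\ln\frac32$ by concavity, and $0.99\ln\frac32>0.401$, so
\[
\Big(1+\frac v2\Big)^{-m}\le\Big(1+\frac v2\Big)^{2-0.99\,nv}
\le\frac94\,e^{-0.401\,nv^2}.
\]
The probability in \eqref{eq:union} is therefore at most
$\frac98\,n\exp(-nv^2/1000)$. Here $nv^2\ge(400n)^{1/3}>7n^{1/3}$. Summing over
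the fewer than $n/20$ values of $k$, we find that \eqref{eq:uniform} fails with
probability at most $n^2\exp(-n^{1/3}/150)$.\qed

\end{document}
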